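\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mf}{\mathfrak}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\mathbb{E}\left[#1\right]}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Iso}{Iso}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{A Classification of the Cocompact Finsler Manifolds That Carry Lipschitz Incrementally Stable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among smooth reversible Finsler manifolds with cocompact isometry group, a class that includes the homogeneous ones, we determine those on which a time varying system can be both Lipschitz and uniformly globally incrementally asymptotically stable. Lipschitz means that the flow stretches and shrinks tangent vectors at a bounded rate. The manifolds in question are exactly the simply connected, positively graded nilpotent Lie groups with left-invariant metrics. The answer is the same for global exponential stability of an equilibrium. For exponential attraction to a bounded set, the condition is that such a group act properly and cocompactly by isometries. In the Riemannian case, if the covariant derivative of the vector field is bounded, as in known converse contraction theorems, then either stability property forces the manifold to be Euclidean space.
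\end{abstract}

\section{Introduction and Motivation}

A system is incrementally stable when its trajectories forget their initial conditions uniformly. The property can be certified by a Lyapunov function of two states \cite{Angeli}, or, following W.~Lohmiller and J.-J.~Slotine \cite{LS}, by a condition on the linearized dynamics. The second approach extends naturally to manifolds. J.~Simpson-Porco and F.~Bullo \cite{SB} treated the Riemannian case, and F.~Forni and R.~Sepulchre \cite{FS} introduced Finsler-Lyapunov functions (FLF). A converse theorem in $\R^n$ is due to V.~Andrieu \textit{et al.} \cite{AJP}. D.~Wu and G.~Duan \cite{WD} recast the theory in terms of the complete lift. They proved that a globally Lipschitz system on a complete Riemannian manifold is incrementally exponentially stable if and only if it has a suitable FLF.

These results start from a stable system on a given manifold, and do not say when there is one. The familiar obstruction is topological: the manifold must be contractible \cite{BB,SB}. For invariant metrics on homogeneous spaces, A.~Harapanahalli and S.~Coogan \cite{HC} showed that a contraction region cannot contain certain circular orbits. Neither obstruction distinguishes between two complete metrics on $\R^n$, although uniform global stability depends on the metric. We therefore ask the following.

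\begin{itemize}
\item[\textbf{Q1}] On which manifolds does there exist a Lipschitz, globally incrementally stable system?
\item[\textbf{Q2}] Do more manifolds become available if we only ask for exponential convergence to an equilibrium, or to a bounded set?
\item[\textbf{Q3}] The Lipschitz condition in \cite{WD} is expressed by parallel transport. Which geometries does this stronger condition allow?
\end{itemize}

We answer these questions for smooth reversible Finsler manifolds whose isometry group is cocompact. This covers Lie groups and homogeneous spaces with invariant metrics, and universal covers of closed manifolds. The system may be time varying and need not have any symmetry. It is called Lipschitz if the logarithmic rate of change of the length of tangent vectors is bounded above and below.

\begin{itemize}
\item A Lipschitz, uniformly globally incrementally asymptotically stable system exists if and only if the manifold is isometric to a simply connected, positively graded nilpotent Lie group with a left-invariant metric (Theorem \ref{thm:IS}).
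\item A globally exponentially stable equilibrium requires exactly the same geometry. Exponential attraction to a bounded set is possible if and only if such a group acts properly and cocompactly by isometries (Theorem \ref{thm:main}).
\item Under the Lipschitz condition of \cite{WD}, the only cocompact Riemannian manifold that carries a system with either global stability property is Euclidean space (Theorem \ref{thm:flat}).
\end{itemize}

Since every Lipschitz closed loop on the manifold is covered, these are obstructions to static time varying feedback, whatever the actuation. They can also be read as a counterpart, for time varying flows on noncompact spaces, of the theorem of Shub, Franks and Gromov that expanding maps live on infra-nilmanifolds \cite{Gromov}. Related work in geometry is discussed in Remark \ref{rem:lit}.

\begin{notation}
$\X$: the state space; $d$: its distance; $o$: a base point; $B(x,r)$: a closed ball; $\tilde h$: the complete lift of a vector field $h$, i.e. the generator of the differential of its flow; $\mathcal L$: Lie derivative; $a^*h$: pull back. Lie algebras are denoted by fraktur letters, and $Yh$ is the derivative of a function $h$ along the left-invariant field $Y$. The \emph{body derivative} at $x$ of a self-map $\sigma$ of a Lie group is the linear map $Y\mapsto\frac{d}{dr}|_{r=0}\,\sigma(x)^{-1}\sigma(x\exp rY)$. The constant $C$ may change from line to line.
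\end{notation}

\section{Preliminaries}

Let $\X$ be a connected $n$-manifold without boundary. Let $F:T\X\to\R_+$ be smooth off the zero section and a norm on each tangent space. Denote by $\Iso(\X)$ the group of diffeomorphisms preserving $F$. Throughout the paper $\X$ is \emph{cocompact}: the images of some compact set under $\Iso(\X)$ cover $\X$. In particular $\X$ is complete. Consider
\begin{equation}\label{sys}
\dot x=f(x,t),\qquad x\in\X,\ t\ge0,
\end{equation}
where $f$ is $\mathcal C^1$. Its flow is $\phi(t;t_0,x)$, and $\phi_t=\phi(t;0,\cdot)$.

\begin{definition}\label{def:lip}
For a $\mathcal C^1$ vector field $h$, let $\|h\|_F=\sup_{v\ne0}|\mathcal L_{\tilde h}F(v)|/F(v)$. The system \eqref{sys} is \emph{Lipschitz} if $\|f(\cdot,t)\|_F\le L$ for some $L$ and all $t$.
\end{definition}

Thus the length of a transported vector changes by a factor between $e^{-L\tau}$ and $e^{L\tau}$ in time $\tau$. In the Riemannian case $\mathcal L_{\tilde h}F(v)=\langle\nabla_vh,v\rangle/|v|$. The condition of \cite{WD} implies $|\nabla f|\le L$, hence Definition \ref{def:lip}.

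\begin{definition}
The system \eqref{sys}
\begin{enumerate}
\item is \emph{uniformly globally incrementally asymptotically stable (UGIAS)} if, for a class $\mathcal{KL}$ function $\beta$ and all $x,y\in\X$, $t\ge t_0\ge0$,
\[
d(\phi(t;t_0,x),\phi(t;t_0,y))\le\beta(d(x,y),t-t_0);
\]
it is \emph{UGIES} if one can take $\beta(r,s)=ce^{-\lambda s}r$ with $c,\lambda>0$;
\item has a \emph{globally exponentially stable (GES)} equilibrium $x_*$ if $d(\phi_t(x),x_*)\le ce^{-\lambda t}d(x,x_*)$ for some $c,\lambda>0$ and all $x,t$;
\item \emph{attracts from infinity} if there are $T>0$, $0<\eta<1$ and $C$ such that
\begin{equation}\label{attr}
d(\phi_T(x),o)\le\eta\,d(x,o)+C,\qquad\forall x\in\X.
\end{equation}
\end{enumerate}
\end{definition}

\begin{definition}
A \emph{graded group} is a connected, simply connected Lie group $N$, possibly trivial, whose Lie algebra admits a decomposition $\mf n=\bigoplus_{w>0}\mf n_w$ with $[\mf n_w,\mf n_{w'}]\subset\mf n_{w+w'}$.
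\end{definition}

Graded groups are nilpotent. A derivation of $\mf n$ that is Hurwitz yields such a decomposition, by grouping its generalized eigenspaces according to the real part $-w$ of the eigenvalue.

We use the Binet--Legendre metric $g$ of $F$ \cite{MT} as an auxiliary tool. Its dual quadratic form at a covector $\xi$ is $n+2$ times the mean of $\xi(v)^2$ over the unit ball of $F$. It is a smooth Riemannian metric, uniformly equivalent to $F$ and natural under diffeomorphisms. Hence $\Iso(\X)$ is a closed subgroup of the isometry group of $g$, so it is a Lie group acting properly. We write $G$ for its identity component. If $F$ is changed by a factor in $[c^{-1},c]$, then $g$ changes by a factor in $[c^{-2n-2},c^{2n+2}]$. Applying this to the local flow of $h$ gives
\begin{equation}\label{strain}
|(\mathcal L_hg)(v,v)|\le(2n+2)\|h\|_F\,g(v,v).
\end{equation}
For a Lipschitz system, integrate \eqref{strain} along a minimizing $g$-geodesic from $o$ to $x$. The component of $f(x,t)$ along the geodesic is then at most $|f(o,t)|+Cd(x,o)$ in absolute value. So solutions cannot escape in either time direction, and each $\phi_t$ is a bi-Lipschitz diffeomorphism of $\X$.

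\begin{lemma}\label{lem:basic}
If \eqref{sys} is UGIAS or has a GES equilibrium, then it attracts from infinity and $\X$ is contractible.
\end{lemma}

\begin{proof}
For a GES equilibrium \eqref{attr} is immediate. In the UGIAS case, cut a minimizing curve from $o$ to $x$ into pieces of length at most $1$. This gives $d(\phi_T(x),\phi_T(o))\le(d(x,o)+1)\beta(1,T)$, and \eqref{attr} follows for large $T$. In both cases the diameter of the image of a compact set under $\phi_t$ tends to zero. By cocompactness, every set of small enough diameter lies in a coordinate ball. All homotopy groups of $\X$ therefore vanish.
\end{proof}

The following three known theorems will be needed.

\begin{theorem}[V. Losert \cite{Losert}]\label{thm:losert}
A compactly generated locally compact group of polynomial growth without nontrivial compact normal subgroups embeds as a closed cocompact subgroup of $N\rtimes K$, where $N$ is a connected, simply connected nilpotent Lie group and $K$ is a compact group of automorphisms of $N$.
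\end{theorem}

\begin{theorem}[H. Abels \cite{Abels}]\label{thm:abels}
A manifold with a smooth proper action of a connected Lie group $G'$ is equivariantly diffeomorphic to $G'\times_{K'}S$, where $K'$ is a maximal compact subgroup and $S$ is a $K'$-invariant submanifold.
\end{theorem}

Here $G'/K'$ is diffeomorphic to a Euclidean space. If the manifold is contractible and the action is cocompact, then $S$ is a closed contractible manifold, that is, a point. Such an action is therefore transitive.

Let $N$ be a simply connected nilpotent Lie group with a left-invariant Riemannian metric. Put $E=[\mf n,\mf n]^\perp\cong\mf n/[\mf n,\mf n]$, and let $p:N\to E$ be the homomorphism whose differential is the orthogonal projection. Let $N_\infty$ be the Carnot group of the graded Lie algebra associated with the lower central series of $\mf n$. It carries the sub-Riemannian distance $d_\infty$ defined by its first layer $E$. Identify $N_\infty$ with $N$ as a set, using exponential coordinates and orthogonal complements in the lower central series. Its dilations $\delta_R$ satisfy $p\circ\delta_R=Rp$. We write $|x|$ and $|x|_\infty$ for the distances to the identity $e$.

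\begin{theorem}[P. Pansu \cite{P83,P89}, see also \cite{Breuillard}]\label{thm:pansu}
As $x\to\infty$, $|x|/|x|_\infty\to1$. As $R\to\infty$, $R^{-1}d(\delta_Rx,\delta_Ry)\to d_\infty(x,y)$ locally uniformly, and $\vol B(e,R)$ is asymptotic to a constant times a power of $R$. Moreover, a Lipschitz map $\Phi$ between Carnot groups is differentiable at almost every $z$: as $r\to0$, the maps $y\mapsto\delta_r^{-1}(\Phi(z)^{-1}\Phi(z\delta_ry))$ converge locally uniformly to a homomorphism commuting with the dilations.
\end{theorem}

\section{Lifting the System to the Isometry Group}

We first replace \eqref{sys} by a system on $\Iso(\X)$ whose linearization is bounded in the body frame. Identify $Y\in\mf g$ with the vector field $x\mapsto\frac{d}{dr}|_{r=0}\exp(rY)x$, so that $a^*Y=\Ad(a^{-1})Y$. Fix a compact subgroup $K_0\subset G$ and a nonzero, smooth, $K_0$-invariant function $\mu\ge0$ with compact support. Put $\|h\|_\mu^2=\int g(h,h)\mu\,d\vol$. This is a norm on $\mf g$, because a Killing field vanishing on an open set is zero. Let $P$ be the corresponding orthogonal projection of vector fields onto $\mf g$. It commutes with $K_0$.

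\begin{lemma}\label{lem:korn}
For each compact $S\subset\X$ there is $C$ such that $\sup_S|h-Ph|\le C\|h\|_F$ for all $\mathcal C^1$ vector fields $h$ on $\X$.
\end{lemma}

\begin{proof}
Fix $q>\max(n,2)$. Let $\Omega$ be a smooth, connected, relatively compact domain containing the support of $\mu$. Korn's inequality bounds $\|h\|_{W^{1,q}(\Omega)}$ by $C(\|\mathcal L_hg\|_{L^q(\Omega)}+\|h\|_{L^q(\Omega)})$. It follows from the Euclidean version \cite{DRS} in charts, since $(\mathcal L_hg)_{ij}=\partial_ih_j+\partial_jh_i$ up to terms of order zero. Rellich's theorem, and the fact that $\|\cdot\|_\mu$ is a norm on the Killing fields of $\Omega$, improve it to
\begin{equation}\label{korn}
\|h\|_{W^{1,q}(\Omega)}\le C_\Omega\left(\|\mathcal L_hg\|_{L^q(\Omega)}+\|h\|_\mu\right).
\end{equation}
We claim that $\|h\|_\mu\le C\|h\|_F$ whenever $Ph=0$. Otherwise there are $h_j$ with $Ph_j=0$, $\|h_j\|_\mu=1$ and $\|h_j\|_F\to0$. By \eqref{strain}, \eqref{korn} and Rellich's theorem, a subsequence is Cauchy for $\|\cdot\|_\mu$. By \eqref{korn} again, it converges in $W^{1,q}(\Omega)$ for every $\Omega$. The limit $h$ is a Killing field of $g$ on all of $\X$, hence smooth and complete. It also satisfies $\mathcal L_{\tilde h}F=0$, as this expression is linear in $h$ and its first derivatives. So $h\in\mf g$ and $h=Ph=0$, which contradicts $\|h\|_\mu=1$.

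Now apply the claim, \eqref{korn} and the Sobolev embedding to $h-Ph$, noting that $\|h-Ph\|_F=\|h\|_F$.
\end{proof}

For a Lipschitz system, define the \emph{lifted system} on $\Iso(\X)$ by
\begin{equation}\label{lift}
\dot a=a\,u(a,t),\qquad u(a,t)=P(a^*f(\cdot,t))\in\mf g.
\end{equation}

\begin{lemma}\label{lem:lift}
The flow $\hat\phi_t$ of \eqref{lift} consists of smooth diffeomorphisms. For fixed $T$:
\begin{enumerate}
\item $\hat\phi_t(a)\in Ga$, and $\hat\phi_t(ak)=\hat\phi_t(a)k$ for $k\in K_0$;
\item for $s,t\in[0,T]$, the body derivative of $\hat\phi_t\circ\hat\phi_s^{-1}$ is $I+O(|t-s|)$, uniformly in $a$;
\item for each compact $S$, the distance $d(\phi_T(ay),\hat\phi_T(a)y)$ is bounded over $a\in\Iso(\X)$, $y\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|a^*f\|_F\le L$, Lemma \ref{lem:korn} shows that $h_a=a^*f-u(a,t)$ is bounded on compact sets, uniformly in $a$ and $t$. We have
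\[
u(ab,t)=\Ad(b^{-1})u(a,t)+P(b^*h_a).
\]
The coordinates of the last term are the integrals $\int g(h_a,b_*(\mu\xi))\,d\vol$, where $\xi$ runs over an orthonormal basis of $\mf g$. They are smooth in $b$, with derivatives at $b=e$ bounded independently of $a,t$. Hence $u$ is smooth in $a$, and
\[
\big|Yu+[Y,u]\big|\le C|Y|,\qquad\forall Y\in\mf g.
\]
In the body frame, the complete lift of \eqref{lift} reads $\dot Y=Yu+[Y,u]$. So \eqref{lift} is Lipschitz for a left-invariant Riemannian metric, its flow is global, and item 2 follows from Gronwall's inequality.

Item 1 holds because $Ga$ is the component of $a$ and $u(ak,t)=\Ad(k^{-1})u(a,t)$. For item 3, put $y(t)=\hat\phi_t(a)y$. The bound on $h_a$ shows that $\dot y-f(y,t)$ is uniformly bounded. Therefore $\phi_t^{-1}(y(t))$ has bounded speed on $[0,T]$, and it starts at $ay$. Applying the Lipschitz map $\phi_T$ finishes the proof.
\end{proof}

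\begin{lemma}\label{lem:growth}
If a Lipschitz system attracts from infinity, then $G$ acts cocompactly, and both $\X$ and $G$ have polynomial volume growth.
\end{lemma}

\begin{proof}
Take $K_0$ trivial and let the translates of $S$ cover $\X$. Lemma \ref{lem:lift} gives $d(\phi_T(x),Gx)\le C$ for all $x$. The function $D(x)=d(x,Go)$ is $G$-invariant and $1$-Lipschitz. Each orbit contains a point $x$ with $d(x,o)=D(x)$, and for this point
\[
D(x)-C\le D(\phi_T(x))\le\eta D(x)+C.
\]
So $D$ is bounded and $G$ acts cocompactly.

Let $\eta<\eta'<1$. For large $R$, $\phi_T$ maps $B(o,R)$ injectively into $B(o,\eta'R)$, with Jacobian bounded below. Thus $\vol B(o,R)\le C\vol B(o,\eta'R)$, and iteration gives polynomial growth. Finally, put $G_R=\{a\in G:d(ao,o)\le R\}$. By Fubini's theorem, its left Haar measure satisfies $|G_R|\vol B(o,1)\le|G_2|\vol B(o,R+1)$. Since $G_1$ generates $G$ and $(G_1)^m\subset G_m$, the group $G$ has polynomial growth.
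\end{proof}

\section{Classification Theorems}

\begin{theorem}\label{thm:main}
For a cocompact Finsler manifold $\X$, the following are equivalent.
\begin{enumerate}
\item Some Lipschitz system on $\X$ attracts from infinity.
\item A graded group acts on $\X$ freely, properly and cocompactly by isometries.
\item Some smooth time invariant Lipschitz system satisfies $d(\phi_t(x),o)\le ce^{-\lambda t}d(x,o)+C$ for all $x$ and $t\ge0$, with $\lambda>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:IS}
For a cocompact Finsler manifold $\X$, the following are equivalent.
\begin{enumerate}
\item Some Lipschitz system on $\X$ is UGIAS.
\item Some Lipschitz system on $\X$ has a GES equilibrium.
\item Some smooth time invariant Lipschitz system on $\X$ is UGIES.
\item $\X$ is isometric to a graded group with a left-invariant Finsler structure.
\end{enumerate}
\end{theorem}

The difficulty lies in $1\Rightarrow2$ of Theorem \ref{thm:main}. We shall show that over a time step $\eps$, an averaged derivative of the flow is within $O(\eps^2)$ of a Lie algebra automorphism. The error then disappears when $T/\eps$ steps are composed.

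Assume item 1 of Theorem \ref{thm:main}. Let $W$ be the largest compact normal subgroup of $G$. By Lemma \ref{lem:growth} and Theorem \ref{thm:losert}, $G/W$ is closed and cocompact in some $N\rtimes K$. If $N$ is trivial, then $\X$ is compact and item 2 holds, so assume it is not. Let $\rho:G\to K$ be the projection. Shrinking $K$, we may assume that $\rho(G)$ is dense. Give $N$ a left-invariant, $K$-invariant Riemannian metric. Then $K$ preserves $E$ and $E^\perp$. It acts faithfully on $E$, since an automorphism trivial on $E$ is unipotent and $K$ is compact.

By Theorem \ref{thm:abels}, $G$ acts transitively on $N$. From now on $K_0$ is the stabilizer of $e\in N$. It is compact, and it is connected because $N=G/K_0$ is simply connected. By Lemma \ref{lem:lift}, the formula $\psi_t(a\cdot e)=\hat\phi_t(a)\cdot e$ defines bi-Lipschitz diffeomorphisms of $N$.

Slowing the system down near the times $0$ and $T$ and repeating it periodically replaces $\phi_T$ by an iterate. So $\eta$ in \eqref{attr} can be made as small as we wish, with a new $T$. By the \v Svarc--Milnor lemma, $d(ao,o)$ and $|a\cdot e|$ are comparable up to multiplicative and additive constants independent of the system. Using item 3 of Lemma \ref{lem:lift}, we may therefore assume
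\begin{equation}\label{attrN}
|\psi_T(x)|\le\eta|x|+C,\qquad\forall x\in N,
\end{equation}
with any prescribed $\eta\in(0,1/5)$.

Let $\mathcal T=[0,T]\cap\mathbb QT$. By Theorem \ref{thm:pansu} and the Arzel\`a--Ascoli argument, there is a sequence $R\to\infty$ along which $\delta_R^{-1}\psi_t\delta_R$ and its inverse converge locally uniformly for every $t\in\mathcal T$. The limits $\Phi_t$ are uniformly bi-Lipschitz homeomorphisms of $N_\infty$, and
\begin{equation}\label{attrC}
|\Phi_T(z)|_\infty\le\eta|z|_\infty.
\end{equation}
Call $z$ \emph{regular} if all the $\Phi_t$ are differentiable at $z$. Almost every point is regular. Let $A_t(z)\in GL(E)$ be the restriction of the differential to the first layer. These matrices are uniformly bounded, and $A_0=I$.

For $s<t$ in $\mathcal T$, write $\eps=t-s$, $\sigma=\psi_t\circ\psi_s^{-1}$ and $\hat\sigma=\hat\phi_t\circ\hat\phi_s^{-1}$. Let $\theta$ and $\hat\theta$ be their body derivatives. For $x=a\cdot e$, put
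\[
\gamma(x)=\hat\sigma(a)a^{-1}\in G,\qquad k(x)=\rho(\gamma(x))\in K.
\]
These do not depend on the choice of $a$, and $\sigma(x)=\gamma(x)\cdot x$. A tangent vector $v$ at $x$ is the velocity of $a\exp(rY)\cdot e$ for some $|Y|\le C|v|$. Since $\hat\theta=I+O(\eps)$, its image under $\sigma$ differs by $O(\eps|v|)$ from its image under the fixed isometry $\gamma(x)$, whose body derivative is $k(x)$. Also $\gamma^{-1}d\gamma(v)=\Ad(a)(\hat\theta Y-Y)$, to which we apply $\rho$. As $K$ is compact, we obtain
\begin{equation}\label{near}
\theta=k+O(\eps),\qquad dk=O(\eps).
\end{equation}
Here and below $\eps$ is small, and the constants in $O(\cdot)$ do not depend on $s,t,x$.

The rotation $k$ varies slowly, but it could still wander over all of $K$ on large sets. The next lemma rules this out on average. For a linear map $\theta$ of $\mf n=E\oplus E^\perp$, we write $\theta_E$ for its block $E\to E$.

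\begin{lemma}\label{lem:var}
Let $z$ be regular, $s<t$ in $\mathcal T$, and $A=A_t(z)A_s(z)^{-1}$. There is a positive linear functional $\mathbb E$ on the bounded continuous functions on $N$, with $\av{1}=1$, such that:
\begin{enumerate}
\item $\av{\sum Y_ih_i}=0$ whenever $Y_i\in\mf n$ and both the $\mathcal C^1$ functions $h_i$ and the finite sum are bounded;
\item $\av{\theta_E}=A$;
\item $\av{|k-k_*|^2}=O(\eps^2)$ for some $k_*\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\tau=s,t$, the oscillation of $p\Phi_\tau-A_\tau(z)p$ on the ball of radius $r$ about $z$ is $o(r)$ as $r\to0$. Choose $r$ small and then $R$ large in the definition of $\Phi_\tau$. This produces balls $B(x_j,r_j)\subset N$, with $r_j\to\infty$, on which $p\psi_\tau-A_\tau(z)p$ has oscillation $o(r_j)$. Put $\Omega_j=\psi_s(B(x_j,r_j))$. Then $p\sigma-Ap$ has oscillation $o(r_j)$ on $\Omega_j$, and $p\sigma^{-1}-A^{-1}p$ has oscillation $o(r_j)$ on $\sigma(\Omega_j)$.

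Define
\[
w_j(x)=\max\{0,1-d(\psi_s^{-1}(x),x_j)/r_j\},\qquad\av{h}=\lim_j\frac{\int hw_j}{\int w_j},
\]
with the limit taken along a fixed nonprincipal ultrafilter. The weight $w_j$ is supported in $\Omega_j$ and is $C/r_j$-Lipschitz. The volume asymptotics give $\vol\Omega_j\le C\int w_j$. Left-invariant fields on $N$ are divergence free, so integration by parts yields
\[
\Big|\int(Yh)w_j\Big|\le C|Y|\,\frac{\operatorname{osc}_{\Omega_j}h}{r_j}\int w_j.
\]
This proves item 1, and also item 2 on taking $h=p\sigma-Ap$ and $Y\in E$.

The same estimate holds for the weights $w_j\circ\sigma^{-1}$ on $\sigma(\Omega_j)$. Apply it to $p\sigma^{-1}-A^{-1}p$ and change variables. With $J=|\det\theta|=1+O(\eps)$, we get
\[
\av{\zeta}=A^{-1},\qquad\text{where }\zeta=\frac{J}{\av{J}}(\theta^{-1})_E.
\]
By \eqref{near}, the off-diagonal blocks of $\theta$ and $\theta^{-1}$ are $O(\eps)$. Hence $(\theta^{-1})_E\theta_E=I+O(\eps^2)$, and
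\begin{equation}\label{cov}
\av{(\zeta-A^{-1})(\theta_E-A)}=\av{\zeta\theta_E}-I=O(\eps^2).
\end{equation}
Since $k$ is orthogonal, $\zeta=\theta_E^{\top}+O(\eps)$. Subtracting the means gives $\zeta-A^{-1}=(\theta_E-A)^\top+O(\eps)$. Let $\omega^2=\av{|\theta_E-A|^2}$, in the Frobenius norm. The trace of \eqref{cov} gives $\omega^2\le C\eps\omega+C\eps^2$, so $\omega=O(\eps)$. Therefore $\av{|k_E-A|^2}=O(\eps^2)$. Take $k_*\in K$ with $(k_*)_E$ nearest to $A$. Item 3 follows, because $K\to O(E)$ is an embedding of compact manifolds.
\end{proof}

We will use the following consequence of Fubini's theorem twice. For fixed $Y\in E$, almost every line $r\mapsto z\exp(rY)$ in $N_\infty$ is regular for almost all $r$. Its image under $\Phi_T$ is a Lipschitz curve, and thus solves the left-invariant differential equation with input $A_TY$.

\begin{lemma}\label{lem:transl}
The group $G/W$ contains $N$.
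\end{lemma}

\begin{proof}
Through $p$, the group $G$ acts transitively on $E$ by Euclidean motions with linear part $\rho$. Let $\mf e$ be the resulting Lie algebra of affine vector fields, and let $E_1\subset E$ be its ideal of translations. The subspace $E_1$ is $K$-invariant. The algebra $\mf e/E_1$ embeds in $\mf k$, so it is the sum of its center and a compact semisimple ideal. It acts transitively on $E/E_1$. A central element commutes with a transitive group of isometries, so its affine field has constant length and is a translation. The semisimple ideal has a common zero. By transitivity at this zero, the center supplies all translations of $E/E_1$. Every element commutes with these, so $G$ acts on $E/E_1$ by translations.

Let $\ell\in E^*$ vanish on $E_1$. Then $\chi(a)=\ell(p(a\cdot x)-p(x))$ is independent of $x$ and is a homomorphism $G\to\R$. Its differential vanishes on $\ker d\rho$, so $d\chi=\Lambda\circ d\rho$ for a linear functional $\Lambda$ on matrices. Differentiating $\ell p\sigma-\ell p=\chi\circ\gamma$ along a unit vector $Y\in E$ gives $\ell(\theta_EY-Y)=\Lambda(k^{-1}Yk)$. By Lemma \ref{lem:var}, $\av{Yk}=0$. Hence, by \eqref{near} and the Cauchy--Schwarz inequality,
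\[
\ell(AY-Y)=\Lambda\left(\av{(k^{-1}-k_*^{-1})Yk}\right)=O(\eps^2).
\]
Thus $\ell A_t-\ell A_s=O(\eps^2)$. Sum over $m$ steps of length $T/m$ and let $m\to\infty$. We obtain $\ell A_T=\ell$ at every regular point.

So $\ell p\Phi_T-\ell p$ is constant on almost every line with a given direction in $E$, and by continuity on all of them. Since these lines connect $N_\infty$ and $\Phi_T(e)=e$, the function vanishes. Evaluating at $\exp Y$ with $|Y|=1$ and using \eqref{attrC} gives $|\ell|\le\eta|\ell|$. Hence $\ell=0$ and $E_1=E$. The subalgebra $(\mf g/\mf w)\cap\mf n$ therefore projects onto $\mf n/[\mf n,\mf n]$, and so equals $\mf n$.
\end{proof}

It remains to grade $N$ and to lift it from $G/W$ to $G$. Both will come from a single derivation of the ideal
\[
\mf m=\{Y\in\mf g:\ [Y,\mf w]=0,\ Y+\mf w\in\mf n\}.
\]
A $W$-invariant complement of $\mf w$ in $\mf g$ commutes with $\mf w$. Hence the center $\mf t$ of $\mf w$ is central in $\mf g$, and $\mf m/\mf t=\mf n$. Let $\Gamma$ be the identity component of the group of automorphisms of $\mf m$ that fix $\mf t$ pointwise. It acts on $\mf n$ and on $E\cong\mf n/[\mf n,\mf n]$. Let $\Gamma_E$ be the closure of its image in $GL(E)$. These objects do not depend on $\eta$.

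\begin{lemma}\label{lem:aut}
$A_T(z)\in\Gamma_E$ at every regular point $z$.
\end{lemma}

\begin{proof}
Let $M\subset G$ be the closed connected normal subgroup with Lie algebra $\mf m$. It maps onto $N$. Since $N$ is simply connected, the kernel $M\cap K_0$ is connected, and so equals the central group $\exp\mf t$. Write $\mf k_0=\mf t\oplus\mf k_1$ with $\mf k_1$ an ideal of $\mf k_0$. Then $\mf g=\mf m\oplus\mf k_1$ and $G=MK_1$, where $K_1$ is generated by $\exp\mf k_1$.

Locally in $a\in M$ we can write $\hat\sigma(a)=\sigma'(a)\kappa(a)$, with smooth factors in $M$ and $K_1$. They are unique up to locally constant central elements. The body derivative $\vartheta$ of $\sigma'$ is therefore well defined. By $K_0$-equivariance, $\vartheta$ descends to a function on $N$ and fixes $\mf t$ pointwise. It induces $\theta$ on $\mf n$. The $\mf m$-component of the identity $\hat\theta Y=\Ad(\kappa^{-1})\vartheta Y+\kappa^{-1}Y\kappa$ gives
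\[
\vartheta=\Ad(\kappa)|_{\mf m}+O(\eps).
\]
The compact group $\Ad(K_0)|_{\mf m}\subset\Gamma$ acts faithfully on $E$, since an automorphism of $\mf m$ trivial on $E$ and on $\mf t$ is unipotent. Moreover $\Ad(\kappa)$ acts on $E$ as $k$. By Lemma \ref{lem:var}, there is thus $\alpha_*\in\Ad(K_0)|_{\mf m}$ with $\av{|\vartheta-\alpha_*|^2}=O(\eps^2)$.

Put $\bar\vartheta=\av{\vartheta}=\alpha_*+O(\eps)$. For $Y,Z\in\mf m$, the Maurer--Cartan equation of $\sigma'$ reads
\[
\vartheta[Y,Z]-[\vartheta Y,\vartheta Z]=Y(\vartheta Z)-Z(\vartheta Y).
\]
The right side has mean zero by item 1 of Lemma \ref{lem:var}. Consequently, for unit vectors $Y,Z$,
\[
\bar\vartheta[Y,Z]-[\bar\vartheta Y,\bar\vartheta Z]=\av{[(\vartheta-\bar\vartheta)Y,(\vartheta-\bar\vartheta)Z]}=O(\eps^2).
\]
The group of invertible linear maps of $\mf m$ fixing $\mf t$ pointwise acts on the bilinear maps $\mf m\times\mf m\to\mf m$. The orbit map of the bracket has constant rank. So an element near the identity that moves the bracket by $O(\eps^2)$ lies within $O(\eps^2)$ of $\Gamma$. Applying this to $\alpha_*^{-1}\bar\vartheta$, we find $\alpha\in\Gamma$ with $\bar\vartheta=\alpha+O(\eps^2)$. On $E$ this means
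\[
A_t(z)A_s(z)^{-1}=\alpha_E+O(\eps^2),\qquad\|\alpha_E\|\le1+C\eps,
\]
in operator norm. Multiplying $m$ such relations with $\eps=T/m$ shows that $A_T(z)$ is within $O(1/m)$ of the image of $\Gamma$. Since $A_T(z)$ is invertible, it belongs to $\Gamma_E$.
\end{proof}

Inequality \eqref{attrC} only compares points with the origin, so it does not make $A_T(z)$ a contraction. We will instead estimate determinants on subquotients of $E$, using one more lemma.

\begin{lemma}\label{lem:descent}
Let $h$ be a Lipschitz map from $N_\infty$ to a metric space, and let $U\subset E$ be a subspace. If $h(z\exp Y)=h(z)$ for all $z$ and all $Y\in U$, then $h$ is constant on the cosets of the normal subgroup generated by $\exp U$.
\end{lemma}

\begin{proof}
For $Y$ in the Lie algebra of $N_\infty$, let $\nu(Y)\in[0,\infty]$ be the least common Lipschitz constant of the curves $r\mapsto h(z\exp rY)$. By the Lie product formula, $\nu$ is a seminorm on the subspace where it is finite, and this subspace contains $E$. If $\nu(Z)=0$, then $h$ is invariant under right multiplication by $\exp(\tau Z)$. Hence $\nu(e^{\tau\ad Z}Y)=\nu(Y)$ for all $\tau$. For $Y\in E$, the polynomial curve $\tau\mapsto e^{\tau\ad Z}Y$ is thus bounded modulo $\ker\nu$, and so constant modulo $\ker\nu$. Therefore $[Z,Y]\in\ker\nu$. Since $E$ generates the algebra, $\ker\nu$ is an ideal. It contains $U$.
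\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The implication $3\Rightarrow1$ is clear. Steps 1--3 prove $1\Rightarrow2$, and Step 4 proves $2\Rightarrow3$.

\textbf{Step 1}: Choose a maximal flag $0=U_0\subset\dots\subset U_m=E$ of $\Gamma$-invariant subspaces. For $A\in\Gamma_E$, let $\Delta_i(A)$ be the absolute value of its determinant on the irreducible module $U_i/U_{i-1}$. Let $Q_i$ be the quotient of $N_\infty$ by the normal subgroup generated by $\exp U_{i-1}$, with the quotient distance. Let $H_i\subset Q_i$ be the subgroup generated by $\exp(U_i/U_{i-1})$. Both are Carnot groups. Denote the homogeneous dimension of $H_i$ by $q_i\ge1$.

Take a Levi decomposition $\mf s+\mf r$ of the Lie algebra of $\Gamma$. Elements of $\mf s$ have trace zero in every representation. By Lie's theorem, the radical $\mf r$ has a nonzero weight space in the complexification of $U_i/U_{i-1}$, and this space is $\Gamma$-invariant. By irreducibility, it spans the complexification together with its conjugate. Hence all eigenvalues of $D\in\mf r$ on $U_i/U_{i-1}$ have the same real part $\lambda_i(D)$. On the $l$-th layer of $\mf h_i$ the real parts are $l\lambda_i(D)$, so $\tr(D|\mf h_i)=q_i\lambda_i(D)$. As $\Gamma$ is connected, two facts follow, first for its image and then by continuity for all $A\in\Gamma_E$:
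\begin{itemize}
\item[(a)] the automorphism of $H_i$ induced by $A$ has Jacobian $\Delta_i(A)^{q_i/\dim(U_i/U_{i-1})}$;
\item[(b)] there is $D\in\mf r$ with $\log\Delta_i(A)=\dim(U_i/U_{i-1})\,\lambda_i(D)$ for all $i$.
\end{itemize}

\textbf{Step 2}: We show that for small $\eta$ there is a regular $z$ with $\Delta_i(A_T(z))<1$ for all $i$. Fix $i$, write $Q=Q_i$ and $H=H_i$, and let $\pi:N_\infty\to Q$ be the projection.

By Lemma \ref{lem:aut}, $A_T$ preserves the flag almost everywhere. So $\pi\Phi_T$ is constant on lines with direction in $U_{i-1}$, and maps each line with direction in $U_i$ into a left coset of $H$. This holds for almost every line, and then for every line by continuity. By Lemma \ref{lem:descent}, $\Phi_T$ induces a Lipschitz map $\Psi:Q\to Q$. The same argument applies to $\Phi_T^{-1}$, whose differentials are almost everywhere the inverses of those of $\Phi_T$. Hence $\Psi$ is bijective. It maps left cosets of $H$ into left cosets of $H$ and satisfies \eqref{attrC}.

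For regular $z$, the map $\Psi$ is differentiable at $\pi z$, with the differential induced by $A_T(z)$. Let $\mathcal J(\pi z)$ be the Jacobian of this differential on $H$. Write $B_r$ for the ball about the identity in $Q$. For $x\in B_2$, the map $y\mapsto\Psi(x)^{-1}\Psi(xy)$ is an injective Lipschitz self-map of $H$ that sends $H\cap B_1$ into $H\cap B_{5\eta}$. By the area formula in Carnot groups \cite{Magnani}, the integral of its Jacobian is the measure of the image. So, for almost every $x\in B_2$,
\[
\int_{H\cap B_1}\mathcal J(xy)\,dy\le(5\eta)^{q_i}\vol_H(H\cap B_1).
\]
Integrate over $x\in B_2$. Haar measure on $Q$ is right-invariant and $B_2y\supset B_1$, so
\[
\int_{B_1}\mathcal J\le5\eta\vol_Q(B_2).
\]
Under $\pi$, Haar measure on the unit ball of $N_\infty$ is sent to a measure on $B_1$ with bounded density. By (a), the points $z$ of that ball with $\Delta_i(A_T(z))\ge1$ form a set of measure at most $C\eta$, where $C$ depends only on $N$ and the flag. If $\eta$ in \eqref{attrN} is chosen small enough, these $m$ sets cannot cover almost all of the ball.

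\textbf{Step 3}: By Step 2 and (b), there is $D\in\mf r$ with all $\lambda_i(D)<0$. This derivation of $\mf m$ vanishes on $\mf t$ and is Hurwitz on $E$. Its eigenvalues on $\mf n$ are sums of eigenvalues on $E$, so it is Hurwitz on $\mf n$. Thus $N$ is a graded group.

The stable subspace of $D$ in $\mf m$ is a subalgebra complementary to $\mf t$, and it projects isomorphically onto $\mf n$. As $N$ is simply connected, we obtain a homomorphism $N\to G$ that lifts the inclusion $N\subset G/W$. That inclusion is closed and cocompact, and $W$ is compact. Hence $N$ acts properly and cocompactly on $\X$. The action is free, since $N$ has no nontrivial compact subgroup.

\textbf{Step 4}: Let a graded group $N$ act as in item 2. The principal bundle $\X\to\X/N$ has a contractible structure group, so $\X=N\times\Sigma$ equivariantly, with $\Sigma$ a closed manifold. Let $\alpha_t$ be the automorphism of $N$ acting as $e^{-wt}$ on $\mf n_w$. Let $f$ generate the flow $\phi_t(x,y)=(\alpha_t(x),y)$.

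For $a\in N$ we have $\phi_t\circ a=\alpha_t(a)\circ\phi_t$. So $\mathcal L_{\tilde f}F/F$ is a continuous $N$-invariant function on the unit tangent bundle. It is therefore bounded, and the system is Lipschitz. Give $N$ a left-invariant metric for which the $\mf n_w$ are orthogonal. Then $\alpha_t$ is $e^{-\lambda t}$-Lipschitz for $t\ge0$, where $\lambda$ is the least weight. A product metric on $N\times\Sigma$ is $N$-invariant, hence uniformly equivalent to $F$. This gives item 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:IS}]
Assume item 1 or item 2. By Lemma \ref{lem:basic} and Theorem \ref{thm:main}, $\X=N\times\Sigma$ as in Step 4, and $\X$ is contractible. So $\Sigma$ is a point and $N$ acts simply transitively, which is item 4. Conversely, when $\Sigma$ is a point, the system of Step 4 is UGIES and has the equilibrium $e$. This gives items 1, 2 and 3. Finally, item 3 implies item 1.
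\end{proof}

\begin{remark}\label{rem:lit}
The closest result we know is due to M.~Cowling \textit{et al.} \cite{CKLNO}: a connected, locally compact, homogeneous metric space with a metric dilation is isometric to a graded group. There the map multiplies every distance by the same factor, and so it normalizes the isometry group. The maps $\phi_t$ satisfy only inequalities, and the automorphism has to be constructed. The volume argument in Lemma \ref{lem:growth} is the classical one for expanding maps \cite{Gromov}. Averaging quasi-isometries of nilpotent groups goes back to Y.~Shalom \cite{Shalom}, and its relation to Pansu differentials is studied in \cite{MST}. Lemma \ref{lem:var} is in the spirit of the rigidity estimate of \cite{FJM}, and preservation of cosets as in Step 2 appears in \cite{Xie}. Pansu's theorem alone gives automorphisms of $N_\infty$, which is always graded. The point of Lemma \ref{lem:aut} is that they come from $N$ itself. This uses the short time steps of a flow, and we make no claim about arbitrary contracting quasi-isometries.
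\end{remark}

\section{Bounded Covariant Derivative and Examples}

We turn to Q3. Bounding the skew part of $\nabla f$, in addition to its symmetric part, changes the answer.

\begin{theorem}\label{thm:flat}
Let $\X$ be a cocompact Riemannian manifold. Suppose that $|\nabla f|\le L$ and that \eqref{sys} is UGIAS or has a GES equilibrium. Then $\X$ is isometric to Euclidean space.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:basic}, $\X$ is contractible and \eqref{attr} holds. The de Rham decomposition gives $\X=\R^m\times\X'$, where the parallel vector fields are exactly the constant fields on $\R^m$. Isometries preserve the two tangent distributions. Let $P'$ be the orthogonal projection onto the parallel fields for $\|\cdot\|_\mu$. Repeat the proof of Lemma \ref{lem:korn} with $\sup|\nabla h|$ in place of $\|h\|_F$. The limit field is now parallel, and we obtain $\sup_S|h-P'h|\le C\sup|\nabla h|$.

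Apply this to $a^*f$ for all isometries $a$. It follows that the $\X'$-component of $f$ is bounded. Taking $o=(0,o')$ and $x=(0,x')$ in \eqref{attr} gives $d(x',o')-CT\le\eta\,d(x',o')+C$. So $\X'$ is compact. Being contractible, it is a point.
\end{proof}

\begin{example}
Give the Heisenberg group the metric $dx^2+dy^2+(dz-x\,dy)^2$. The system $\dot x=-x$, $\dot y=-y$, $\dot z=-2z$ is Lipschitz and UGIES, with the FLF $V(v)=|v|^2$. By Theorem \ref{thm:flat}, no UGIAS system on this manifold satisfies the Lipschitz condition of \cite{WD}. The FLF constructed in \cite[Theorem 3]{WD} needs that condition only for a lower bound on the Lie transport, which Definition \ref{def:lip} also provides. Among cocompact manifolds, this change of hypothesis enlarges the scope of that construction from Euclidean spaces to exactly the graded groups.
\end{example}

\begin{example}
A Riemannian manifold has at most one simply transitive nilpotent group of isometries \cite{Wilson}. Applying this to $g$, a simply connected nilpotent group with a left-invariant Finsler structure carries a Lipschitz UGIAS system if and only if it is itself graded. This always holds up to dimension six. In dimension seven there are nilpotent Lie algebras all of whose derivations are nilpotent \cite{Cornulier}. The corresponding groups are diffeomorphic to $\R^7$ and have polynomial growth, yet no Lipschitz system on them attracts from infinity.
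\end{example}

\begin{example}
On $SE(3)$ with a left-invariant metric, the translations act cocompactly, so the conditions of Theorem \ref{thm:main} hold. They fail on hyperbolic space and on the positive definite matrices of size at least two with the affine-invariant metric, already by Lemma \ref{lem:growth}. For gradient systems this is related to the known growth of condition numbers in negative curvature \cite{CB}. On these last two spaces, the gradient flow $\dot x=-\frac12\operatorname{grad}d(x,o)^2$ is UGIES but not Lipschitz. So the lower bound in Definition \ref{def:lip} cannot be dropped.
\end{example}

\begin{remark}
Two further limits should be noted. First, global asymptotic stability of an equilibrium cannot be added to the list in Theorem \ref{thm:IS}. For any metric on $\R^n$, the field $-x$ becomes Lipschitz after multiplication by a positive function that decays fast enough together with its derivative. Second, Definition \ref{def:lip} depends on $F$ itself, and not only on its equivalence class. For a periodic, non-flat Riemannian metric on $\R^2$, the system $\dot x=-x$ is UGIES, but by Theorem \ref{thm:IS} no UGIAS system is Lipschitz for that metric.
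\end{remark}

\section{Conclusion}

Among cocompact Finsler manifolds, the state spaces of Lipschitz, globally incrementally stable systems are exactly the graded groups. Neither time dependence nor a slower convergence rate enlarges this class, and neither does settling for a GES equilibrium. Exponential attraction to a bounded set allows in addition a compact quotient $\X/N$. We have not treated manifolds without cocompact symmetry, or flows that are only assumed to be uniformly bi-Lipschitz on time intervals of unit length.

\end{document}
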